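# SIGNAL RECONSTRUCTION WITH SIDE INFORMATION AND DESIGNED KERNELS: A SHORT PROOF OF THE MMSE PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of a theorem of Chen, Renna and Rodrigues on the design of linear measurements. A signal and its side information follow a finite joint Gaussian mixture model (GMM). The side information is known exactly, while the signal is measured in white Gaussian noise through a kernel of bounded energy. Let $d$ be the largest dimension left to a mixture component once the side information is fixed. The theorem states that $d$ measurements are necessary, and $d+1$ sufficient, for the optimal mean-squared error to vanish with the noise, whether or not the encoder sees the side information. Our proof uses elementary linear algebra and the probability that a uniform variable falls in an interval. It also shows that, with more than $d$ measurements, the error is at most of the order of the noise standard deviation. An example shows that this order can be attained when only the decoder has the side information.

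***Index Terms*** — Compressive sensing, side information, kernel design, Gaussian mixture models, cross validation.

## I. INTRODUCTION

Compressive sensing (CS) recovers a structured signal from fewer linear measurements than it has coordinates. The number of measurements can drop further when a correlated signal, called *side information*, is at hand.

Chen, Renna and Rodrigues [1] determined this number to within one, for GMM signals and kernels designed to minimize the reconstruction error. Their proof is a reduction to two earlier papers. Necessity comes from a converse in [2] and a rank formula for generalized Schur complements. Sufficiency comes from the analysis of random kernels in [3], which extends that of [2] to side information. The decoder studied in [2] is a maximum a posteriori classifier followed by a Wiener filter, and its analysis draws on low-noise asymptotics of the misclassification probability.

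For noiseless measurements, it is known in great generality that one measurement more than the dimension suffices [4], [5]. For compactly supported sources, the regularity of the inverse map is studied in [6]. One could reach the sufficient condition of [1] from this direction too. That route needs an almost sure injectivity theorem, a measurable decoder, and a passage to the zero-noise limit.

This leads to the question:

- *Can the error with noisy measurements be bounded directly, with neither a classification analysis nor a noiseless recovery theorem?*

We show that it can. All measurements but one are used to compute a candidate signal for each class, and the last, random, measurement chooses among the candidates. A candidate at distance $\rho$ from the signal costs $\rho^2$ if chosen. It is chosen with probability at most of order $\sigma/\rho$, where $\sigma$ is the noise level. Its expected cost is therefore of order $\sigma\rho$ at most, for every $\rho$. The class need not be identified, and it does not matter how the components overlap.

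The closest antecedent is the work of Duarte *et al.* [7, Theorem 3], who use one spare noiseless measurement per sensor to cross-validate candidate subspaces. Ward [8] selects from a list of approximate reconstructions with logarithmically many spare measurements. Small-ball estimates like ours are standard in analog compression, see [9, Lemma 1]. Revealing the class to obtain a converse is taken from [1], [2]. Our contribution is the mean-square inequality (11), which handles noise with a single spare measurement and replaces the asymptotic analysis. No result of these papers is used in the proof.

Throughout, $\|\cdot\|$ is the Euclidean norm, $(\cdot)^\dagger$ is the Moore–Penrose pseudoinverse, and $1\{\cdot\}$ is the indicator of an event. A matrix is *injective* if its columns are linearly independent. Matrices with no rows or no columns are allowed.

## II. MODEL

We work in the setting of [1]. The signal is $\mathbf x_1\in\mathbb R^{n_1}$ and the side information is $\mathbf x_2\in\mathbb R^{n_2}$. The decoder receives $\mathbf x_2$ and $m_1\ge1$ measurements

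$$\mathbf y_1=\mathbf\Phi_1\mathbf x_1+\mathbf w_1,\qquad \mathbf w_1\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).\tag{1}$$

It knows the kernel $\mathbf\Phi_1\in\mathbb R^{m_1\times n_1}$ and the law of the source. The noise is independent of the source and of its class.

We write the pair of class labels of [1] as one label $C$, with finitely many values $c=(i,k)$. Labels of probability zero play no part in the model and are discarded, so $p_c=\mathbb P(C=c)>0$. Given $C=c$,

$$\mathbf x=\begin{bmatrix}\mathbf x_1\\ \mathbf x_2\end{bmatrix}\sim\mathcal N\big(\boldsymbol\mu^{(c)}_{\mathbf x},\mathbf\Sigma^{(c)}_{\mathbf x}\big).\tag{2}$$

The means are arbitrary and the covariances may be singular. Let $r^{(c)}_{\mathbf x}$ be the rank of $\mathbf\Sigma^{(c)}_{\mathbf x}$, and let $r^{(c)}_{\mathbf x_2}$ be the rank of its diagonal block for $\mathbf x_2$. Put

$$d_c=r^{(c)}_{\mathbf x}-r^{(c)}_{\mathbf x_2},\qquad d=\max_c d_c.\tag{3}$$

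The minimum mean-squared error (MMSE) is the least value of $\mathbb E\|\mathbf x_1-\hat{\mathbf x}_1\|^2$ over all estimators $\hat{\mathbf x}_1(\mathbf y_1,\mathbf x_2)$. Call a kernel *feasible* if $\mathrm{tr}(\mathbf\Phi_1\mathbf\Phi_1^{\mathrm T})\le m_1$. There are two design problems.

1) *Side information at the decoder.* Here $\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm d}(\sigma^2)$ is the infimum of the MMSE over feasible kernels.

2) *Side information at the encoder and the decoder.* A feasible kernel $\mathbf\Phi_1(\mathbf x_2)$ is now chosen, measurably, for each value of $\mathbf x_2$. The infimum of the MMSE over such rules is $\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm{ed}}(\sigma^2)$.

The optimal designs of [1] realize these infima, and they may depend on $\sigma$. Since the second problem allows constant rules,

$$\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm{ed}}(\sigma^2)\le\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm d}(\sigma^2).\tag{4}$$

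## III. PHASE TRANSITION ANALYSIS

We prove the theorem of [1] in a quantitative form.

***Theorem 1:*** In the model (1)–(3), there are constants $\alpha,\beta>0$, depending only on the GMM and on $m_1$, such that

$$m_1>d\ \Rightarrow\ \mathrm{MMSE}^{\mathrm{opt}}_{\mathrm d}(\sigma^2)\le\beta\sigma\quad\text{for all }0<\sigma\le1,\tag{5}$$

$$m_1<d\ \Rightarrow\ \mathrm{MMSE}^{\mathrm{opt}}_{\mathrm{ed}}(\sigma^2)\ge\alpha\quad\text{for all }\sigma>0.\tag{6}$$

Hence, by (4), each of $\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm d}$ and $\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm{ed}}$ tends to zero as $\sigma^2\to0$ if $m_1>d$, and does so only if $m_1\ge d$.

*Proof:* The complete argument is in the Appendix. ∎

The last sentence of the theorem consists of the four implications (11)–(14) of [1, Theorem 1]. As in [1], nothing is asserted about the limit when $m_1=d$.

The proof explains both numbers. Once $\mathbf x_2$ is fixed, class $c$ has $d_c$ unknown coordinates. With fewer than $d$ measurements, one direction of some class goes unobserved. With $d$ measurements, every class can be solved for its unknowns, and one more measurement chooses among the solutions.

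## IV. A WORKED EXAMPLE

The following example, which is not needed for the proof, shows that the power of $\sigma$ in (5) cannot be raised in general.

Let $\mathbf x_2\sim\mathcal N(\mathbf 0,\mathbf I_2)$ and $\mathbf x_1=S\mathbf x_2$, where $S$ is an independent fair sign. This is a two-class GMM with $r^{(c)}_{\mathbf x}=r^{(c)}_{\mathbf x_2}=2$, so $d=0$. Take $m_1=1$ and write $\mathbf\Phi_1=\boldsymbol\phi^{\mathrm T}$ with $\|\boldsymbol\phi\|\le1$.

For $t\ge0$, let $\psi(t)$ be the MMSE of $S$ given $tS+N$, where $N$ is an independent standard normal variable. This function is positive and nonincreasing. Estimating $S$ by the sign of the observation gives $\psi(t)\le4e^{-t^2/2}$. Given $\mathbf x_2$, the MMSE of $\mathbf x_1$ is

$$\|\mathbf x_2\|^2\,\psi\big(|\boldsymbol\phi^{\mathrm T}\mathbf x_2|/\sigma\big).$$

If only the decoder sees $\mathbf x_2$, monotonicity and rotation invariance show that $\boldsymbol\phi=(1,0)^{\mathrm T}$ is optimal. If the encoder sees it too, $\boldsymbol\phi=\mathbf x_2/\|\mathbf x_2\|$ is optimal. Substituting $s=\sigma t$ and using dominated convergence gives, as $\sigma\to0$,

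$$\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm d}=\sqrt{\tfrac2\pi}\int_0^\infty(1+s^2)\,\psi(s/\sigma)\,e^{-s^2/2}\,ds\ \sim\ \sigma\sqrt{\tfrac2\pi}\int_0^\infty\psi(t)\,dt,$$

$$\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm{ed}}=\int_0^\infty s^3\,\psi(s/\sigma)\,e^{-s^2/2}\,ds\ \sim\ \sigma^4\int_0^\infty t^3\psi(t)\,dt.$$

Thus (5) has the right order for this source. The example also shows that side information at the encoder can change the rate of decay.

## V. CONCLUSIONS

We have proved the necessary and sufficient conditions of [1] for finite joint GMMs from first principles. Sufficiency rests on one inequality for a least-squares decoder with one spare measurement. Necessity rests on one unobserved Gaussian coordinate. The argument gives an $\mathcal O(\sigma)$ error whenever $m_1>d$, and this order cannot be improved in general when only the decoder has the side information.

## APPENDIX

**A. One class at a time.** Given $C=c$, we can write

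$$\mathbf x_1=\mathbf b_c(\mathbf x_2)+\mathbf G_c\boldsymbol\xi,\tag{7}$$

where $\mathbf b_c$ is an affine map on $\mathbb R^{n_2}$, $\mathbf G_c$ is an injective $n_1\times d_c$ matrix, and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf x_2$.

To see this, write $\mathbf x=\boldsymbol\mu^{(c)}_{\mathbf x}+\mathbf A\mathbf g$, with $\mathbf g$ standard Gaussian and $\mathbf A$ injective with $r^{(c)}_{\mathbf x}$ columns. The last $n_2$ rows of $\mathbf A$ have rank $r^{(c)}_{\mathbf x_2}$, so their null space has dimension $d_c$. Rotate $\mathbf g$ so that its last $d_c$ coordinate axes span this null space. Then

$$\mathbf A\mathbf g=\begin{bmatrix}\mathbf F&\mathbf G_c\\ \mathbf H&\mathbf 0\end{bmatrix}\begin{bmatrix}\boldsymbol\zeta\\ \boldsymbol\xi\end{bmatrix},$$

with $\mathbf H$ and $\mathbf G_c$ injective. So $\mathbf x_2$ depends only on $\boldsymbol\zeta$, and $\boldsymbol\zeta$ is an affine function of $\mathbf x_2$. This gives (7).

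**B. The sufficient condition (5).** Let $m_1>d$.

*The kernel.* Fix an $(m_1-1)\times n_1$ matrix $\mathbf\Psi$ for which every $\mathbf\Psi\mathbf G_c$ is injective. Almost any matrix will do. Indeed, the Gram determinant of $\mathbf\Psi\mathbf G_c$ is a polynomial in $\mathbf\Psi$, and it is nonzero when $\mathbf\Psi$ is $\mathbf G_c^{\mathrm T}$ padded with zero rows. Scale $\mathbf\Psi$ so that $\mathrm{tr}(\mathbf\Psi\mathbf\Psi^{\mathrm T})\le m_1-1$.

Append a last row $\mathbf a^{\mathrm T}$, uniform on the cube $[-n_1^{-1/2},n_1^{-1/2}]^{n_1}$ and independent of $(C,\mathbf x,\mathbf w_1)$. Since $\|\mathbf a\|\le1$, the resulting kernel is always feasible. For fixed $\mathbf e\ne\mathbf 0$ and $t\ge0$,

$$\mathbb P\big(|\mathbf a^{\mathrm T}\mathbf e|\le t\big)\le n_1t/\|\mathbf e\|.\tag{8}$$

For this, pick a coordinate $j$ with $|e_j|\ge\|\mathbf e\|/\sqrt{n_1}$. Given the other coordinates of $\mathbf a$, the event confines $a_j$ to an interval of length $2t/|e_j|$, and $a_j$ has density at most $\sqrt{n_1}/2$.

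*The decoder.* Split $\mathbf y_1$ into $\mathbf u=\mathbf\Psi\mathbf x_1+\mathbf w$ and $v=\mathbf a^{\mathrm T}\mathbf x_1+w'$. For each class, form the least-squares candidate

$$\mathbf z_c=\mathbf b_c(\mathbf x_2)+\mathbf L_c\big(\mathbf u-\mathbf\Psi\mathbf b_c(\mathbf x_2)\big),\qquad\mathbf L_c=\mathbf G_c(\mathbf\Psi\mathbf G_c)^\dagger.\tag{9}$$

Output $\mathbf z_{\hat c}$, where $\hat c$ minimizes $|\mathbf a^{\mathrm T}\mathbf z_c-v|$, with ties broken in a fixed order.

*The error.* Put $\mathbf e_c=\mathbf z_c-\mathbf x_1$. By (7) and $\mathbf L_c\mathbf\Psi\mathbf G_c=\mathbf G_c$, the true class has $\mathbf e_C=\mathbf L_C\mathbf w$. The choice of $\hat c$ gives $|\mathbf a^{\mathrm T}\mathbf e_{\hat c}-w'|\le|\mathbf a^{\mathrm T}\mathbf e_C-w'|$, so

$$|\mathbf a^{\mathrm T}\mathbf e_{\hat c}|\le\eta:=\|\mathbf L_C\mathbf w\|+2|w'|.\tag{10}$$

The variables $\eta$ and $\mathbf e_c$ are functions of $(C,\mathbf x,\mathbf w_1)$, which is independent of $\mathbf a$. Conditioning on this triple and applying (8),

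$$\mathbb E\|\mathbf e_{\hat c}\|^2\ \le\ \sum_c\mathbb E\Big[\|\mathbf e_c\|^2\,1\{|\mathbf a^{\mathrm T}\mathbf e_c|\le\eta\}\Big]\ \le\ n_1\sum_c\mathbb E\big[\eta\,\|\mathbf e_c\|\big].\tag{11}$$

Now $\mathbb E\eta^2$ is a constant times $\sigma^2$. Each $\mathbf e_c$ is a fixed affine function of $(\mathbf x,\mathbf w)$, so $\mathbb E\|\mathbf e_c\|^2$ is bounded for $\sigma\le1$. By Cauchy–Schwarz, the right side of (11) is at most $\beta\sigma$ for a constant $\beta$.

The left side is an average, over $\mathbf a$, of errors achieved with feasible kernels. It is therefore at least $\mathrm{MMSE}^{\mathrm{opt}}_{\mathrm d}(\sigma^2)$, which proves (5).

**C. The necessary condition (6).** Let $m_1<d$ and choose $c$ with $d_c=d$. Let $s>0$ be the least singular value of $\mathbf G_c$. Take any rule $\mathbf\Phi_1(\mathbf x_2)$ and any estimator $\hat{\mathbf x}_1$, and condition on $C=c$ and on $\mathbf x_2$.

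The matrix $\mathbf\Phi_1\mathbf G_c$ is now fixed. It has more columns than rows, so it has a unit null vector $\mathbf h$. In (7), write $\boldsymbol\xi=\tau\mathbf h+\boldsymbol\xi_\perp$, where $\tau=\mathbf h^{\mathrm T}\boldsymbol\xi$ is standard normal and independent of $(\boldsymbol\xi_\perp,\mathbf w_1)$. The measurements do not involve $\tau$, so

$$\mathbf x_1-\hat{\mathbf x}_1=\tau\,\mathbf G_c\mathbf h+\mathbf q,$$

where $\mathbf q$ is a function of $(\boldsymbol\xi_\perp,\mathbf w_1)$. Averaging the squared norm over $\tau$ gives $\|\mathbf G_c\mathbf h\|^2+\|\mathbf q\|^2\ge s^2$. Since class $c$ has probability $p_c$, we obtain $\mathbb E\|\mathbf x_1-\hat{\mathbf x}_1\|^2\ge p_cs^2$. This is (6) with $\alpha=p_cs^2$. ∎
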